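\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title[Turning Points of the Regularization Path]{Turning Points of the Regularization Path in Reconstruction from Magnitudes of Frame Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the critical points of the regularized least-square criterion for phase retrieval as the penalty decreases to zero. The frame consists of $m$ independent Gaussian vectors in $\R^n$, the signal is fixed, and there is no noise. With probability tending to one, a path of local minimizers joins the origin to the signal when $m\ge(1+\eps_0)n\log n$, and there is no such path when $2n-1\le m\le(1-\eps_0)n\log n$. Above this threshold the path has no turning point. When $m\sim cn\log n$ with $3/4<c<1$, every path of critical points that joins the origin to the signal through nonnegative penalties has at least $\exp(n^\beta)$ turning points, where $\beta=\beta(c)>0$.
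\end{abstract}

\maketitle

\section{Introduction}

We consider the recovery of a vector $x\in\R^n$, up to sign, from the numbers $y_k=|\ip{x}{f_k}|^2$, where $\{f_1,\dots,f_m\}$ is a frame.

In \cite{Bal12} Balan proposed to add a penalty $2\lambda\norm u^2$ to the least-square criterion and to remove it gradually. For large $\lambda$ the minimizer is $0$. At a critical value of $\lambda$ a nonzero minimizer appears along the principal eigenvector of $\sum_k y_kf_kf_k^T$, and the algorithm starts there. Theorem 3.1 of \cite{Bal12} shows that the criterion used by the iteration decreases. The natural way to improve this to a recovery guarantee is to prove that the minimizers form a path leading to $x$. The algorithm was developed further in \cite{Bal13,Bal16}, with guarantees that are conditional on reaching a small value of the criterion. Bekkerman \cite{Bek21} studied homotopy methods for this problem and gave conditions for their convergence.

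Paths of exponential complexity are known elsewhere. Mairal and Yu \cite{MY12} built Lasso problems in which each new variable essentially triples the number of segments of the path. Such examples are fragile: after a random perturbation of the data the complexity is polynomial \cite{LS18}.

In this paper we determine, for real Gaussian frames and a fixed noiseless signal, how many measurements the path of minimizers requires. The answer is $n\log n$, with constant one. In particular, in high dimension there is no such path at the redundancy $3$ used in \cite{Bal12}. One may try instead to follow the critical points through their turning points. For $m\sim cn\log n$ with $3/4<c<1$ we show that there are stretched-exponentially many of these, so here the tripling occurs for typical random data. Our results concern continuous paths. They do not exclude that a discrete iteration succeeds by jumping between branches.

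Section \ref{sec2} fixes the notation and states the results. Section \ref{sec3} treats the regime above the threshold. Section \ref{sec4} reduces the problem below the threshold to scalar cubic equations, and Section \ref{sec5} proves the two lower bounds. Conclusions are in Section \ref{sec6}.

\section{Background}\label{sec2}

Let $f_1,\dots,f_m$ be independent $\mathcal N(0,I)$ vectors in $\R^n$, with $m\ge 2n-1$, and let $r=m/n$ be the redundancy. Fix a signal $x\ne0$. By scaling we take $\norm x=1$. Frame coefficients are denoted by a subscript: $u_k=\ip u{f_k}$ for $u\in\R^n$. Thus $y_k=x_k^2$. Put
\[
\Omega_\lambda(u)=\frac1m\sum_{k=1}^m(y_k-u_k^2)^2+2\lambda\norm u^2,\qquad
R(u)=\frac1m\sum_{k=1}^m u_k^2f_kf_k^T,\qquad Q=R(x).
\]
These are the objects of \cite[Section 3.1]{Bal12}, with the criterion, the matrices and $\lambda$ divided by $m$. Let $e_1$ be the largest eigenvalue of $Q$. We have
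\[
\tfrac14\nabla\Omega_\lambda(u)=(\lambda-Q+R(u))u,\qquad \tfrac14\nabla^2\Omega_\lambda(u)=\lambda-Q+3R(u).
\]
A \emph{critical point} is a pair $(u,\lambda)$ with $\lambda\ge0$ and $\nabla\Omega_\lambda(u)=0$. It is \emph{stable} if the Hessian is positive semidefinite, as it is at a local minimizer. At a critical point
\begin{equation}\label{basic}
\ip{R(u)u}u=\ip{Qu}u-\lambda\norm u^2,\qquad \ip{R(u)u}u\le\ip{Qx}x .
\end{equation}
The inequality follows from the identity by Cauchy--Schwarz. In particular $u=0$ when $\lambda\ge e_1$.

A \emph{path} is a continuous map $t\mapsto(u(t),\lambda(t))$ from a compact interval to the set of critical points. A \emph{crossing} of an interval $I$ is a time interval during which $\lambda(t)$ stays in $I$ and moves from one endpoint to the other. We count crossings with disjoint interiors. If there are $T$ of them, then $\lambda(t)$ reverses direction at least $T-1$ times. These reversals are the \emph{turning points}.

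Logarithms are natural, and ``with high probability'' means with probability tending to one as $n\to\infty$.

\subsection{Existing Results}

Almost surely $\pm x$ are the only global minimizers of $\Omega_0$ \cite{BCE06}. If $m\ge Cn\log n$ with $C$ large, the principal eigenvector of $Q$ is close to $\pm x$ \cite{CLS15} and $\Omega_0$ has no other local minimizers \cite{CHLW}; see also \cite{SQW18,McR}. For $m=o(n\log n)$ the largest measurements are known to cause difficulties. They dominate the spectrum of $Q$ \cite{CC17}, and they create negative curvature of $\Omega_0$ near $x$ \cite{LWW}. These results describe the two ends $\lambda=e_1$ and $\lambda=0$, and not the connection between them.

\subsection{New Results}

\begin{thm}\label{thA}
Fix $\eps_0>0$ and let $m\ge(1+\eps_0)n\log n$. With high probability there is an analytic curve $u(\lambda)$, $0\le\lambda<e_1$, such that $\pm u(\lambda)$ are the only global minimizers of $\Omega_\lambda$ and have positive definite Hessian. Moreover $u(0)=x$, and $u(\lambda)\to0$ in the direction of the principal eigenvector of $Q$ as $\lambda\uparrow e_1$.
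\end{thm}

\begin{thm}\label{thB}
Fix $\eps_0>0$ and let $2n-1\le m\le(1-\eps_0)n\log n$. With high probability no path of stable critical points joins $(x,0)$ to a point with $u=0$. In particular the global minimizer cannot be chosen continuously in $\lambda\in[0,e_1]$.
\end{thm}

\begin{thm}\label{thC}
Let $m/(n\log n)\to c\in(3/4,1)$. There is $\beta=\beta(c)>0$ such that, with high probability, there are a level $\lambda^+\in(0,e_1)$ and an interval $I_0$ of length at least $n^{-1/6}$ with the following properties:
\begin{enumerate}
\item every path from $(x,0)$ to a point with $u=0$ meets the level $\lambda^+$;
\item every path from $(x,0)$ to the level $\lambda^+$ crosses $I_0$ at least $3^{n^\beta}$ times;
\item there is a path from $(x,0)$ to the level $\lambda^+$.
\end{enumerate}
Hence each of these paths has at least $\exp(n^\beta)$ turning points and length at least $\exp(n^\beta)$.
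\end{thm}

\begin{remark}
The threshold has a simple explanation. The signal gives $Q$ an eigenvalue near $3$, and a large measurement gives it one near $1+y_k/r$. Since $\max_k y_k\approx2\log n$, for $r<\log n$ some coefficients $u_k$ must choose a sign before the signal appears.
\end{remark}

\section{The Regular Path}\label{sec3}

\subsection{Gaussian Estimates}

Changing the signs of the frame vectors, we write $f_k=x_kx+g_k$ with $x_k\ge0$. The $g_k$ are standard Gaussian vectors in $x^\perp$, independent of each other and of the $x_k$. With high probability
\[
\max_k y_k\le2\log m,\qquad \Big\|\frac1m\sum_kf_kf_k^T\Big\|\le5 ,
\]
and $\norm{f_k}^2=(1+o(1))n$ for all $k$ if $m\le n\log n$. For these facts, and for the Hoeffding and Hanson--Wright inequalities, see \cite{Ver18}.

Given a deterministic level $Y\to\infty$, let $S=\{k:y_k>Y\}$. Let $Q_0$ and $R_0(u)$ be the sums defining $Q$ and $R(u)$ with the terms $k\in S$ omitted. Write $Q_0x=\theta x+q$ with $q\perp x$, and let $A$ be the compression of $Q_0$ to $x^\perp$. The choice $Y=2\log m$ in the next lemma gives estimates for $Q$ and $R$.

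\begin{lemma}\label{gauss}
The following hold with high probability.
\begin{enumerate}
\item $\theta=3+o(1)$, $\ \norm A\le(1+o(1))(1+Y/r)$, and
$\norm q+\frac1n\tr|Q_0-I|=o(1+Y/r)$.
\item If $r\to\infty$, then $R_0(u)\ge(1-o(1))\norm u^2I+2uu^T$ for all $u$.
\item If $r\to\infty$, then
\[
\frac1m\sum_{k\in T}u_k^2w_k^2\le\norm u^2\norm w^2+2\ip uw^2+o(1)
\]
for all $\norm u,\norm w\le2$ and all index sets $T$ with $\frac1m\sum_{k\in T}(u_k^4+w_k^6)\le100$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The estimate of $\theta$ is the law of large numbers. Let $X$ be an $m\times n$ standard Gaussian matrix and $D\ge0$ a diagonal matrix. The Chevet--Gordon inequality \cite{Gor85} and Gaussian concentration give
\[
\norm{D^{1/2}X}\le\sqrt{\tr D}+\sqrt{\norm D}\,(\sqrt n+t)
\]
with probability at least $1-e^{-t^2/2}$. Condition on $y$ and apply this separately to the terms with $y_k\le\sqrt Y$ and with $\sqrt Y<y_k\le Y$. We get
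\[
\norm A\le(1+o(1))\Big[\big(1+(\sqrt Y/r)^{1/2}\big)^2+\big(o(1)+(Y/r)^{1/2}\big)^2\Big],
\]
which gives the bound on $A$. Next, $\E Q_0=I+2xx^T+o(1)$, and both $\E\norm q^2$ and $\frac1n\E\norm{Q_0-\E Q_0}_F^2$ are $O(1/r)$. Finally $r^{-1/2}=o(1+Y/r)$.

(2), (3) Fix $M$. The function $\frac1m\sum_k\min(u_k^2w_k^2,M)$ is $O(\sqrt M)$-Lipschitz on $\norm u,\norm w\le2$. By Hoeffding's inequality on a net it is uniformly within $o(1)$ of its mean. As $M\to\infty$ the mean increases uniformly to $\norm u^2\norm w^2+2\ip uw^2$. This gives (2), because $|S|=o(m)$. In (3), H\"older's inequality bounds $\frac1m\sum_T(u_k^2w_k^2)^{6/5}$ by $100$, so truncation loses at most $100M^{-1/5}$.
\end{proof}

By \eqref{basic} and part (2), all critical points have $\norm u\le1+o(1)$ when $r\to\infty$. The next lemma tests the Hessian along a frame vector with a large measurement, an idea used in \cite{LWW}.

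\begin{lemma}\label{freeze}
Let $r/\log n\to c\in[0,1)$. With high probability, if $(u,\lambda)$ is a stable critical point, $y_j\ge\log n$ and $u_j=0$, then
\[
y_j\le r(\max(\lambda,3)-1)+o(1)\log n .
\]
\end{lemma}

\begin{proof}
Let $w=g_j/\norm{g_j}$. The $w_l$, $l\ne j$, are independent standard normal variables, independent of $y$. There are at most $n^{1/2+o(1)}$ indices $j$ to consider. By Chebyshev's inequality, for all of them $\frac1m\sum_{l\ne j}y_lw_l^2=1+o(1)$ and $\frac1m\sum_{l\ne j}w_l^6\le16$. Stability in the direction $w$ gives
\[
y_j\le r(\lambda-1+3B)+o(\log n),\qquad B=\frac1m\sum_{l\ne j}u_l^2w_l^2 .
\]
By \eqref{basic} and Cauchy--Schwarz $B=O(1)$, which settles the case $c=0$.

Let $c>0$. Since $u_j=0$ we have $\ip uw=o(1)$. Lemma \ref{gauss}(3) gives $B\le\norm u^2+o(1)$ and, applied to $u$ and $x$, also $\ip{Qu}u\le3\norm u^2+o(1)$. Then \eqref{basic} and Lemma \ref{gauss}(2) give $3\norm u^4\le(3-\lambda)\norm u^2+o(1)$. Hence $3B\le(3-\lambda)_++o(1)$.
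\end{proof}

\subsection{Proof of Theorem \ref{thA}}

Here $2(\log m)/r\le2/(1+\eps_0)+o(1)$. By Lemma \ref{gauss}, $e_1=3+o(1)$ and the second eigenvalue of $Q$ is at most $3-4a$, for a constant $a>0$. Let $\eta=o(1)$ be the error in Lemma \ref{gauss}(2), and write $\rho=\norm u^2$. Let $\Sigma$ be the set of critical points with $u\ne0$ and $\lambda+3\rho\ge3-2a$.

For $(u,\lambda)\in\Sigma$ put $M=Q-R(u)+2uu^T$. Then $Mu=(\lambda+2\rho)u$ and $M\le Q-(1-\eta)\rho$. So $\lambda+2\rho$ exceeds the second eigenvalue of $M$ by at least $a$, and
\begin{equation}\label{gap}
\lambda+2\rho-M\ge a(I-uu^T/\rho).
\end{equation}
The Hessian is therefore positive definite:
\begin{align*}
\lambda-Q+3R(u)&=(\lambda+2\rho-M)+2R(u)+2uu^T-2\rho\\
&\ge a(I-uu^T/\rho)+6uu^T-2\eta\rho>0 .
\end{align*}
Let $b=\rho-\ip ux^2\ge0$. By \eqref{basic}, $\Omega_0(u)=\ip{(Q-R(u))x}x-\lambda\rho$. Evaluating \eqref{gap} at $x$ gives $\Omega_0(u)\le\lambda(1-\rho)+2b$. On the other hand
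\[
\Omega_0(u)=\ip{R(x-u)(x+u)}{x+u}\ge(3-\eta)(1-\rho)^2+4(1-\eta)b .
\]
Thus $\lambda(1-\rho)\ge(3-\eta)(1-\rho)^2+b$. It follows that $\rho\le1$, that $\lambda+3\rho\ge3-\eta$, and that $u=\pm x$ if $\lambda=0$.

In particular the inequality defining $\Sigma$ is always strict. By the implicit function theorem, the projection $\Sigma\to[0,e_1)$ is a local homeomorphism with analytic local inverses. It is proper, because \eqref{gap} gives $e_1-\lambda\le2\rho+\norm{R(u)}$, which keeps $u$ away from $0$. So it is a covering, with fiber $\{\pm x\}$ over $0$, and $\Sigma$ consists of two curves $\pm u(\lambda)$. By \eqref{basic}, $2\rho\le e_1-\lambda$. Hence $u(\lambda)\to0$ as $\lambda\uparrow e_1$, and every limit of $u/\norm u$ is an eigenvector for the simple eigenvalue $e_1$.

It remains to show that a global minimizer $u$ belongs to $\Sigma$ when $\lambda<e_1$. It is nonzero, so we may assume $\lambda<3-2a$. By \eqref{basic},
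\[
\Omega_\lambda(0)-\Omega_\lambda(u)=\ip{R(u)u}u\le(e_1-\lambda)\rho .
\]
The best multiple of $x$ lowers the criterion by $(3-\lambda)^2/3+o(1)$. Hence $3\rho\ge3-\lambda-o(1)$. \qed

\section{Our Approach: Reduction to Cubic Equations}\label{sec4}

We remove the large measurements, solve the remaining convex problem, and put them back as a perturbation. This is a version of the leave-one-out method; see for instance \cite{EK13}.

\subsection{Setting}

We treat two cases together.

\emph{Case 1} (for Theorem \ref{thB}). Passing to a subsequence, assume that $r/\log n\to c\in[0,1)$. Fix $c'$ with $\max(c,3/4)<c'<1$ and put $\ell=c'\log n$.

\emph{Case 2} (for Theorem \ref{thC}). Put $\ell=r$.

In both cases take $Y=(2-\eps)\ell$. Here $\eps=\eps_n\to0$ so slowly that $\eps\ge1/\log n$ and that the quantities written $o(1)$ in Lemmas \ref{gauss} and \ref{freeze} are at most $\eps^4$ with high probability. Such a sequence exists by a diagonal argument.

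All assertions below hold with high probability, uniformly in the indices and critical points concerned. We write $a\prec b$ or $a=O_\prec(b)$ for $|a|\le n^{o(1)}b$. We write $a\ll b$ if $|a|\le n^{-\delta}b$ for some fixed $\delta>0$. Set
\[
N=ne^{-\ell},\quad \sigma=\sqrt{N/n},\quad\omega=N/\sqrt n,\quad\zeta=N^2/\sqrt n,\quad\Delta=N^{-2/3}.
\]
Then $|S|=n^{o(1)}N$ and $1\ll N\ll n^{1/4}$. Consequently
\begin{equation}\label{scales}
\zeta\ll1,\qquad n^{-1/2}\ll\sigma\ll\omega\ll\sigma^{2/3}\ll 1/N=\Delta^{3/2}.
\end{equation}

In Case 1 put $\lambda_*=1+2\ell/r$, $v=0$ and
\[
\DD=\{(\lambda,0):|\lambda-\lambda_*|\le\eps\ell/(2r)\}.
\]
In Case 2 let $\lambda_*$ be the largest eigenvalue of $Q_0$, and $v$ its unit eigenvector with $\ip vx\ge0$. By Lemma \ref{gauss}, $\lambda_*=3+O(\eps^4)$, the other eigenvalues are at most $3-\eps+O(\eps^4)$, and $\norm{v-x}=O(\eps^3)$. Put
\[
\DD=\{(\lambda,s):0\le\lambda\le4,\ |s|\le2,\ \lambda+3s^2\ge3-\eps/2\}.
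\]

In both cases we write $s=\ip uv$ and let $\Pi$ be the projection onto $v^\perp$. The critical point equation reads
\[
\Gamma(u):=(\lambda-Q_0+R_0(u))u=-\frac1m\sum_{j\in S}\psi_jf_j,\qquad \psi_j=u_j^3-y_ju_j .
\]
The map $\Gamma$ is the gradient of $\frac12\ip{(\lambda-Q_0)u}u+\frac14\ip{R_0(u)u}u$. For $(\lambda,s)\in\DD$, Lemma \ref{gauss} shows that this function is $\eps/3$-strongly convex on the slice $\{u:\ip uv=s\}$. Let $U=U(\lambda,s)$ be its minimizer on the slice, and $H$ its Hessian at $U$, acting on $v^\perp$. We extend $H^{-1}$ by $H^{-1}v=0$. In Case 1 simply $U=0$ and $H=\lambda-Q_0$. Any two points of the slice satisfy
\begin{equation}\label{mono}
\norm{u-u'}\le(3/\eps)\norm{\Pi\Gamma(u)-\Pi\Gamma(u')}.
\end{equation}

\begin{lemma}\label{bulk}
In Case 2, $v_l\prec1$ for $l\notin S$, and $\tau:=\ip{R_0(v)v}v$ satisfies $2\le\tau\prec1$. Moreover
\[
\norm{U-sx}\le C\eps^2|s|,\qquad\norm{U-sv}\prec|s|^3,\qquad\ip{R_0(U)U}U\le\tau s^4 .
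\]
\end{lemma}

\begin{proof}
We have $v=(x+w)/\norm{x+w}$ with $w=(\lambda_*-A)^{-1}q$. Let $A^{(l)},q^{(l)}$ be $A,q$ without the $l$-th term. The Sherman--Morrison formula gives
\[
x_l+w_l=\Big(1+\frac{y_l}m\ip{(\lambda_*-A)^{-1}g_l}{g_l}\Big)\Big(x_l+\ip{g_l}{(\lambda_*-A^{(l)})^{-1}q^{(l)}}\Big).
\]
The first factor is $O(1/\eps)$. Since $g_l$ is independent of $A^{(l)}$ and $q^{(l)}$, the second factor is $O_\prec(1)$ when $\lambda_*$ is replaced by a fixed number within $\eps/4$ of $3$. A union bound over a grid of mesh $n^{-10}$ extends this to $\lambda_*$. This proves $v_l\prec1$ and $\tau\prec1$. Lemma \ref{gauss}(2) gives $\tau\ge2$.

With $s'=s/\ip xv$ we have $\Pi\Gamma(s'x)=(\lambda s'+(s'^3-s')Q_0)\Pi x$, which has norm $O(\eps^3|s|)$. Also $\Pi\Gamma(sv)=s^3\Pi R_0(v)v$. The two distance bounds now follow from \eqref{mono}. The last inequality holds because $sv$ minimizes the quadratic part of the function on the slice.
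\end{proof}

\subsection{The Reduced Equations}

Condition on $S$ and on the $f_l$ with $l\notin S$. This fixes $\lambda_*,v,U,H$. The variables $y_k$ and $g_k$, $k\in S$, remain independent. For a fixed vector $w$, a fixed symmetric matrix $B$ and distinct $j,k\in S$, Gaussian tails and the Hanson--Wright inequality give
\begin{equation}\label{HW}
|w_k|\le C\sqrt{\log n}\,\norm w,\qquad \ip{Bf_j}{f_k}\prec\norm B_F,\qquad\ip{Bf_k}{f_k}-\tr B\prec\norm B_F .
\end{equation}
Given $\max y_k\le2\log m$, the failure probability is below any prescribed power of $n$. The derivatives of $U$ and $H^{-1}$ in $(\lambda,s)$ are $n^{O(1)}$. Using a fine grid, we may therefore apply \eqref{HW} simultaneously for all $(\lambda,s)\in\DD$. This costs an additive error $n^{-10}$, which is absorbed by the other errors below.

Put $G_{kl}=\frac1m\ip{H^{-1}f_k}{f_l}$. For $k\in S$ and every $l\ne k$ we obtain
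\begin{equation}\label{G}
G_{kl}\prec n^{-1/2},\qquad G_{kk}=\tfrac1m\tr H^{-1}+O_\prec(n^{-1/2}).
\end{equation}
Since $\tr R_0(U)\prec ns^2$, we have $\tr H\prec n$, so $n^{-o(1)}\le G_{kk}\prec1$. In Case 2 we also obtain, for $k\in S$,
\begin{equation}\label{fields}
v_k=(1+o(1))x_k,\qquad U_k=(1+o(1))sx_k,\qquad U_k=sv_k+O_\prec(|s|^3).
\end{equation}

For $\lambda\le\lambda_*+\eps\ell/r$ such that $\lambda-Q_0\ge\eps/4$ on $v^\perp$, define
\[
\kappa(\lambda)=m\big/\tr\big[((\lambda-Q_0)|_{v^\perp})^{-1}\big],\qquad\kappa_*=\kappa(\lambda_*).
\]
Differentiation and Cauchy--Schwarz give $r\le\kappa'\prec1$. Each eigenvalue $\mu$ of $Q_0$ on $v^\perp$ satisfies $\lambda_*-\mu\ge\eps\ell/(2r)$. Sum the identity
\[
\frac1{\lambda_*-\mu}=\frac1{\lambda_*-1}+\frac{\mu-1}{(\lambda_*-1)(\lambda_*-\mu)}
\]
over these eigenvalues and use Lemma \ref{gauss}(1). The result is
\begin{equation}\label{kstar}
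\kappa_*=2\ell\,(1+O(\eps^3)).
\end{equation}
For $k\in S$ we now introduce the cubic
\[
p_k=u_k^3-D_ku_k=\kappa(\lambda)u_k+\psi_k,\qquad D_k=y_k-\kappa(\lambda).
\]
It satisfies the elementary bound
\begin{equation}\label{root}
|u_k|\le\sqrt{(D_k)_+}+|p_k|^{1/3}.
\end{equation}

\begin{lemma}\label{cavity}
Let $(u,\lambda)$ be a critical point with $(\lambda,s)\in\DD$, and let $k\in S$, $l\notin S$. Then $u_k\prec1$, $\ \norm{u-U}\prec\sigma$, $\ u_l-U_l\prec\omega+\zeta|s|$, and
\begin{equation}\label{cav1}
u_k+\sum_{j\in S}G_{kj}\psi_j=U_k+O_\prec(\zeta|s|+\zeta\sigma).
\end{equation}
If in addition $|s|\le1/N$ and $\lambda\le\lambda_*+\eps\ell/r$, then
\begin{align}
p_k/\kappa(\lambda)&=sv_k-\sum_{j\in S\setminus\{k\}}G_{kj}\psi_j+O_\prec(n^{-1/2}+s^2+\zeta|s|+\zeta\sigma)\label{cav2}\\
&=sv_k+O_\prec(\omega+s^2).\label{cav3}
\end{align}
\end{lemma}

\begin{proof}
Convexity on the slice gives $\sum_S\psi_j(u_j-U_j)\le0$. Each term is at least $u_j^4/2-n^{o(1)}$. Hence $\sum_Su_j^4\prec N$ and $\sum_S|\psi_j|\prec N$.

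Let $w=-\frac1mH^{-1}\sum_S\psi_jf_j$. Then $\norm w\prec\omega$, and $w_l\prec\omega$ for $l\notin S$ by \eqref{G}. Expanding the cube,
\[
\Pi\Gamma(U+w)-\Pi\Gamma(u)=\frac1m\Pi\sum_{l\notin S}(3U_l+w_l)w_l^2f_l .
\]
By the upper frame bound and \eqref{mono},
\begin{equation}\label{err}
\norm{u-U-w}\prec\omega^2(|s|+\norm w)=n^{-1/2}\zeta\,(|s|+\norm w).
\end{equation}
The scalar product with $f_k$ gives $u_k+G_{kk}\psi_k\prec1$, so $u_k\prec1$ and $\psi_k\prec1$. Therefore $\norm{\sum_S\psi_jf_j}^2\prec Nn+N^2\sqrt n$, which improves the bound on $w$ to $\norm w\prec\sigma$. With this, \eqref{err} yields the bounds on $u-U$ and \eqref{cav1}.

Under the additional assumptions, the resolvent identity and $\tr R_0(U)\prec ns^2$ give $\frac1m\tr H^{-1}=1/\kappa(\lambda)+O_\prec(s^2)$. Substituting this, \eqref{G} and \eqref{fields} into \eqref{cav1} gives \eqref{cav2}. Then \eqref{cav3} follows, since $\zeta/N=\omega$.
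\end{proof}

\subsection{Coefficients with the Wrong Sign}

Put $d_j=y_j-\kappa_*$ and $S_+=\{j\in S:d_j\ge4\Delta\}$. The conditional density of $y_j$, $j\in S$, is at most $1$. By \eqref{kstar} it is at least $n^{-o(1)}$ on $[\kappa_*,\kappa_*+3]$. The inequalities of Markov and Chernoff give
\begin{equation}\label{count}
\sum_{j\in S}|d_j|^{-1/2}\prec N,\qquad \#\{j:d_j\ge2\}\ge n^{-o(1)}N .
\end{equation}
Fix an integer $1\le K\le N^{1/7}$. For $0\le i\le K$ let $\Delta_i=(1+i/K)\Delta$ and define $\lambda_i^+$ by $\kappa(\lambda_i^+)=\kappa_*+\Delta_i$. The levels $\lambda_0^+$ and $\lambda^+:=\lambda_K^+$ do not depend on $K$, and
\[
n^{-o(1)}\Delta\le\lambda_0^+-\lambda_*<\lambda^+-\lambda_*\le2\Delta .
\]
The next lemma finds coefficients that are pushed to the wrong sign when all those in $S_+$ have the right sign.

\begin{lemma}\label{select}
There are $k_1,\dots,k_K\in S$ with the following properties.
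\begin{enumerate}
\item $\Delta_{i-1}+\Delta/(3K)\le d_{k_i}\le\Delta_i-\Delta/(3K)$.
\item In Case 2, $v_{k_i}=\bar v+O(1/K)$ for a common number $\bar v\ge\sqrt{\log n}$.
\item $p_{k_i}<0$ at every critical point such that $\lambda_0^+\le\lambda\le\lambda^+$, $\ |s|\le\sigma/\sqrt N$, and $u_j\ge\frac12\sqrt{D_j}$ for all $j\in S_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H_*$ and $G^*$ be $H$ and $G$ at $(\lambda_*,0)$, and put
\[
z=\frac1mH_*^{-1}\sum_{j\in S_+}\sqrt{d_j}\,f_j .
\]
By \eqref{HW} and \eqref{count}, $\norm z\ge n^{-o(1)}\sigma$ and $\ip xz\prec\sigma^2$.

Condition also on $y$ and on the $g_j$ with $j\in S_+$. A standard Gaussian vector $g\in x^\perp$ satisfies $\ip gz\le-2\norm z$ and $|\ip gv|\le3$ with probability at least $1/100$. So there is an interval $T$ of length $1/K$ such that the event
\[
\ip gz\le-2\norm z,\qquad \ip gv\in T
\]
has probability at least $1/(600K)$. Each interval in (1) contains at least $n^{-o(1)}N\Delta/K$ of the $d_k$, and these indices are outside $S_+$. Since $N\Delta/K^2\gg1$, each interval contains an index $k_i$ whose vector $g_{k_i}$ realizes the event. As $x_{k_i}=\sqrt{\kappa_*}+O(\Delta)$, this gives (1), (2) and $z_{k_i}\le-\norm z$.

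Consider a critical point as in (3). By \eqref{cav3}, $p_j\prec\omega\ll\Delta^{3/2}$ for all $j\in S$. Let $a_j=\sqrt{d_j}$ on $S_+$ and $a_j=0$ otherwise. We claim that
\[
|u_j-a_j|\le C\Delta|d_j|^{-1/2}.
\]
For $|d_j|<4\Delta$ this follows from \eqref{root}. For $d_j\le-4\Delta$ we use $|u_j|\le|p_j|/|D_j|$. For $j\in S_+$ we use $|u_j-\sqrt{D_j}|\le2|p_j|/D_j$ and $|D_j-d_j|\le2\Delta$.

Since $-\psi_j=\kappa(\lambda)u_j-p_j$, the claim and \eqref{count} give
\[
\sum_{j\in S}|\psi_j+\kappa_*a_j|\prec N\Delta .
\]
Also $\norm{H^{-1}-H_*^{-1}}_F\prec\sqrt n\,\Delta+ns^2$. By \eqref{HW}, $G_{kj}-G^*_{kj}\prec\Delta/\sqrt n+s^2$ for distinct $j,k\in S$. For $k=k_i$ it follows that
\[
-\sum_{j\in S\setminus\{k\}}G_{kj}\psi_j=\kappa_*z_k+O_\prec(N\Delta/\sqrt n+Ns^2).
\]
This error is $\ll\sigma$, and so are the remaining terms on the right of \eqref{cav2}. Since $z_k\le-n^{-o(1)}\sigma$, we conclude that $p_k<0$.
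\end{proof}

\section{The Lower Bounds}\label{sec5}

\subsection{Proof of Theorem \ref{thB}}

We are in Case 1. Take $K=1$ and $k=k_1$. Consider a stable critical point with $\lambda\le\lambda^+$ and an index $j$ with $d_j\ge0$.

If $\lambda<\lambda_*-\eps\ell/(2r)$, then $r(\max(\lambda,3)-1)\le(2-\eps/2)\ell$. By Lemma \ref{freeze} and \eqref{kstar}, $u_j\ne0$.

Otherwise $(\lambda,0)\in\DD$. Stability in the direction $H^{-1}f_j$ gives
\[
0\le G_{jj}+(3u_j^2-y_j)G_{jj}^2+3\sum_{l\ne j}u_l^2G_{jl}^2 .
\]
The last sum is $O_\prec(\sigma^2)$, because $\norm u\prec\sigma$. By \eqref{G},
\begin{equation}\label{stab}
3u_j^2\ge D_j-O_\prec(n^{-1/2}).
\end{equation}

Suppose a path of stable critical points joins $(x,0)$ to a point with $u=0$. As long as $\lambda\le\lambda^+$, the coefficients $u_j$, $j\in S_+$, cannot vanish, so they remain positive. Since $S_+$ is nonempty, the path must reach the level $\lambda^+$. Stop it the first time it does so.

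When $\lambda\le\lambda_0^+$ we have $u_k\ne0$, by Lemma \ref{freeze} or by \eqref{stab} with $D_k\ge\Delta/3$. When $\lambda_0^+\le\lambda\le\lambda^+$, \eqref{stab} gives $u_j\ge\frac12\sqrt{D_j}$ on $S_+$. Then $p_k<0$ by Lemma \ref{select}, and again $u_k\ne0$. So $u_k$ remains positive. But at $\lambda^+$ we have $D_k<0$ and $p_k=u_k(u_k^2-D_k)<0$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thC}}

We are in Case 2, and we only consider $\lambda\le\lambda^+$. Lemma \ref{gauss} gives $\norm Q\le\max(3,1+2/c)+o(1)\le4$. Put $\gamma=2/\sqrt{27}$, so that $\gamma D^{3/2}$ is the maximum of $|a^3-Da|$ on $a^2\le D$. It is attained when $3a^2=D$.

\medskip\noindent\emph{Step 1: large $s$.} Let $(u,\lambda)$ be critical, with $(\lambda,s)\in\DD$ and $s\ge1/N$. We claim that
\begin{equation}\label{large}
\norm{u-sx}=O(\eps^2s),\qquad\lambda+3s^2=3+O(\eps^2),\qquad u_j\ne0\ \ (j\in S).
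\end{equation}
The first estimate follows from Lemmas \ref{bulk} and \ref{cavity}. By Cauchy--Schwarz and \eqref{basic},
\[
\Big|\frac1m\sum_k(u_k^3-s^3x_k^3)x_k\Big|\le C\ip{Q(u-sx)}{u-sx}^{1/2}=O(\eps^2s).
\]
So the scalar product of the critical point equation with $x$ reads $\lambda s-3s+3s^3=O(\eps^2s)$. Finally, $u_j=0$ would give $U_j\prec\omega+\zeta s\ll s$ by \eqref{cav1}, contrary to \eqref{fields}.

\medskip\noindent\emph{Step 2: small $s$.} Now let $(\lambda,s)\in\DD$ and $0\le s\le1/N$. The scalar product with $v$ gives
\[
(\lambda-\lambda_*)s+\frac1m\sum_{l\notin S}u_l^3v_l=\Phi,\qquad\Phi:=\frac1m\sum_{j\in S}(\kappa(\lambda)u_j-p_j)v_j\prec\sigma^2 .
\]
By Lemma \ref{cavity}, replacing $u_l$ by $U_l$ in the first sum costs $O_\prec(\omega(s^2+\sigma^2))$. By Lemma \ref{bulk} and Cauchy--Schwarz, replacing $U_l$ by $sv_l$ costs $O_\prec(s^5)$. Since $\omega\ll\sigma^{2/3}$ and $s^2\sigma^{2/3}\le s^3+\sigma^2$, we obtain
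\begin{equation}\label{seq}
(\lambda-\lambda_*)s+\tau s^3-\Phi\ll s^3+\sigma^2 .
\end{equation}
In particular, by \eqref{scales},
\begin{equation}\label{entry}
\lambda_*-\lambda=(1+o(1))\tau N^{-2}\quad\text{when }s=1/N .
\end{equation}

\medskip\noindent\emph{Step 3: propagation along a path.} Consider a path starting at $(x,0)$ at time $0$, on which $\lambda\le\lambda^+$. We claim that at all times
\begin{equation}\label{inv}
s>0,\qquad\lambda+3s^2>3-\eps/2,\qquad u_j>0\ \ (j\in S_+),
\end{equation}
and that whenever $s\le1/N$,
\begin{equation}\label{inv2}
u_j>\sqrt{D_j/3}\ \ (j\in S_+),\qquad\Phi\ge n^{-o(1)}\sigma^2,\qquad\lambda>\lambda_*-2\tau N^{-2}.
\end{equation}
The conditions \eqref{inv} are open and hold initially. So it suffices to assume them on $[0,t_1)$ and to prove both claims at $t_1$. On $[0,t_1]$ we have $(\lambda,s)\in\DD$. If $s(t_1)>1/N$, then \eqref{large} gives \eqref{inv}.

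Otherwise let $t_0\le t_1$ be the last time with $s=1/N$. Let $j\in S_+$, so that $D_j\ge2\Delta$. At $t_0$, \eqref{cav3} gives $p_j>0$, hence $u_j>\sqrt{D_j}$. On $[t_0,t_1]$ it gives $p_j\ge-o(1/N)$. The value $u_j=\sqrt{D_j/3}$ would give $p_j=-\gamma D_j^{3/2}\le-1/N$, so it is never taken. This proves the first part of \eqref{inv2} on $[t_0,t_1]$.

Suppose that $\lambda\ge\lambda_*-\Delta$ at some time in $[t_0,t_1]$. We have $p_j\prec1/N$ for all $j\in S$. By \eqref{root}, $u_j\prec N^{-1/3}$ for $j\in S\setminus S_+$. On $S_+$ the $u_j$ are positive, and by \eqref{count} at least $n^{-o(1)}N$ of them exceed $1/2$. Since $1\le v_j\prec1$, we get $\Phi\ge n^{-o(1)}\sigma^2$. Then \eqref{seq} gives
\[
(\lambda-\lambda_*)s+2\tau s^3>0 .
\]
Hence $s>0$ and $\lambda>\lambda_*-2\tau N^{-2}>\lambda_*-\Delta/2$. The supposition holds at $t_0$ by \eqref{entry}, so by continuity it holds on all of $[t_0,t_1]$. Both claims follow.

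In particular $u\ne0$ as long as $\lambda\le\lambda^+$. This proves part (1).

\medskip\noindent\emph{Step 4: nested intervals.} Stop a path from $(x,0)$ when it first reaches $\lambda^+$. At that time \eqref{basic} gives
\[
(\lambda^+-\lambda_*)\norm u^2\le\frac1m\sum_{j\in S}y_ju_j^2\prec\sigma^2,
\]
so $s\prec\sigma/\sqrt\Delta\ll1/N$. We keep only the part of the path after the last time with $s=1/N$.

On this part, \eqref{seq} and \eqref{inv2} say that $(\lambda-\lambda_*)s+\tau's^3=\Phi'$, with $\tau'-\tau\ll1$ and $0<\Phi'\prec\sigma^2$. The positive root $s$ exceeds $\sqrt{(\lambda_*-\lambda)_+/\tau'}$ by at most $(\Phi'/\tau')^{1/3}\ll1/N$. By \eqref{cav3} there is $\delta>0$, depending only on $c$, such that for all $k\in S$
\begin{equation}\label{pk}
p_k=\kappa_*v_k\sqrt{(\lambda_*-\lambda)_+/\tau}+O(n^{-\delta}\Delta^{3/2}).
\end{equation}
For $\lambda\ge\lambda_0^+$ the same equation gives $s\prec\sigma^2/\Delta\ll\sigma/\sqrt N$, so Lemma \ref{select}(3) applies.

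Fix $0<\beta<\min(\delta/2,(1-c)/7)$ and take $K=\lceil n^\beta\rceil$. Define $\lambda_i^-<\lambda_*$ by
\[
\kappa_*\bar v\sqrt{(\lambda_*-\lambda_i^-)/\tau}=\gamma\Delta_i^{3/2},
\]
and put $I_i=[\lambda_i^-,\lambda_i^+]$. These intervals increase with $i$, and $|I_0|\ge n^{-o(1)}\Delta\ge n^{-1/6}$. Since $\kappa_*\bar v\to\infty$, \eqref{entry} shows that our part of the path starts below $\lambda_K^-$. So it crosses $I_K$.

For $k=k_i$ the following hold along it:
\begin{enumerate}
\item[(a)] $p_k>0$ for $\lambda\in[\lambda_K^-,\lambda_0^-]$, and $p_k<0$ for $\lambda\in[\lambda_0^+,\lambda_K^+]$;
\item[(b)] $D_k>0$ and $|p_k|<\gamma D_k^{3/2}$ for $\lambda\in I_{i-1}$;
\item[(c)] $|p_k|>\gamma(D_k)_+^{3/2}$ at both endpoints of $I_i$.
\end{enumerate}
For $\lambda\ge\lambda_*$, assertion (a) is Lemma \ref{select}(3). Assertion (b) follows from \eqref{pk}, because $D_k\ge\Delta/(3K)$ and $n^{-\delta}=o(K^{-3/2})$. Assertion (c) holds because $D_k<0$ and $p_k\neq0$ at $\lambda_i^+$. For $\lambda_K^-\le\lambda\le\lambda_*$ we have $D_k=d_k+o(\Delta/K)$. By \eqref{pk} and Lemma \ref{select}(2), also
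\[
p_k=\kappa_*\bar v\sqrt{(\lambda_*-\lambda)/\tau}+o(\Delta^{3/2}/K).
\]
All three assertions then follow from the margins in Lemma \ref{select}(1).

\medskip\noindent\emph{Step 5: tripling.} We show that each crossing of $I_i$ contains three crossings of $I_{i-1}$. Reversing time if necessary, assume that it runs from $\lambda_i^-$ to $\lambda_i^+$. Let $k=k_i$.

By (c), $u_k^2>(D_k)_+$ at both ends, so there $u_k$ has the sign of $p_k$. By (a), $u_k$ is positive at the start and negative at the end. At a zero of $u_k$ we have $p_k=0$, so $\lambda\in I_0$ by (a) and $D_k>0$ by (b). Thus $3u_k^2-D_k$ is positive at both ends and negative at every zero of $u_k$.

Before the first zero there is therefore a time with $u_k=\sqrt{D_k/3}>0$. At that time $p_k=-\gamma D_k^{3/2}<0$, so (a) and (b) force $\lambda>\lambda_{i-1}^+$. After the last zero there is a time with $u_k=-\sqrt{D_k/3}<0$, and in the same way $\lambda<\lambda_{i-1}^-$ there. Hence $\lambda$ lies successively below, above, below and above $I_{i-1}$.

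By induction the path crosses $I_0$ at least $3^K$ times. This proves part (2).

\medskip\noindent\emph{Step 6: existence.} The critical points with $\lambda\le\lambda^+$ form a compact semialgebraic set. It has finitely many components, and each is path-connected. Suppose the component $\mathcal C$ of $(x,0)$ does not meet the level $\lambda^+$.

Let $(u,0)\in\mathcal C$ and $h=u-x$. By \eqref{inv} and \eqref{large}, $\norm h=o(1)$. The scalar product of the critical point equation with $h$ gives
\begin{align*}
0&=\frac1m\sum_kh_k^2(h_k+x_k)(h_k+2x_k)\\
&=\ip{R(h+\tfrac32x)h}h-\tfrac14\ip{Qh}h\ge(\tfrac94-1-o(1))\norm h^2 .
\end{align*}
So $\mathcal C$ meets $\lambda=0$ only at $x$, where the Hessian is positive definite. Take a neighborhood of $\mathcal C$ that isolates it from the other components. The Brouwer degree of $\nabla\Omega_\lambda$ on its sections is $1$ at $\lambda=0$ and $0$ at $\lambda^+$. This contradicts the homotopy invariance of the degree, and proves part (3). The endpoint of the path has $u\ne0$, so $\lambda^+<e_1$. \qed

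\section{Conclusions}\label{sec6}

For real Gaussian frames and a fixed noiseless signal, the path of minimizers that motivates the algorithm of \cite{Bal12} has a sharp threshold at $m=n\log n$. Below it, a proof of recovery cannot proceed by following local minimizers continuously. For $m\sim cn\log n$ with $3/4<c<1$, allowing saddle points does not give an efficient method either. Any procedure that traces a path of critical points with $\lambda\ge0$ from the origin to the signal, advancing by a polynomially bounded arclength per step, needs $\exp(n^{\Omega(1)})$ steps.

The restriction $c>3/4$ comes from the scale separation \eqref{scales}. We expect the bound on turning points to persist down to constant redundancy, but we have not proved this.

\end{document}
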